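# Learning languages from positive data and queries: the exact ordinal cost of least counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber showed that, in learning languages from positive data, two queries answered by least counterexamples can achieve more than any fixed finite number of queries of the same type answered by arbitrary counterexamples. We find the limit of this separation by bounding the number of queries with recursive ordinals. For $n\ge 2$, the worst-case cost of simulating $n$ queries with least counterexamples by queries with arbitrary ones is exactly $\omega\cdot(n-1)+1$ for subset and superset queries, and exactly $\omega^{n-1}+1$ for equivalence queries. We also compute the cost for every recursive ordinal bound $\alpha$. It follows that, for $\alpha\ge2$, the two kinds of counterexamples have equal power for subset or superset queries just when $\alpha$ is a multiple of $\omega^\omega$, and for equivalence queries just when $\omega^\alpha=\alpha$. In contrast, no ordinal bound on queries without counterexamples suffices to simulate two queries with counterexamples. The results hold for explanatory and behaviourally correct learning, with or without anomalies, except that the lower bounds for superset queries necessarily exclude $\mathbf{Bc}^*$.

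## 1. Introduction

In Gold's model [7], a learner reads a listing of a language and must converge to a grammar for it (**Ex**-learning). A more liberal requirement is that almost all of its conjectures be correct (**Bc**-learning, see [5]). In Angluin's model [2], the learner asks a teacher whether a proposed language is contained in the target, contains it, or equals it. A negative answer may come with a counterexample.

Jain and Kinber [9] studied learners that have both a listing and a bounded number of queries. One of their main concerns was the quality of the counterexamples. For each of the three query types, they established the following.

- With one query, least and arbitrary counterexamples are equally useful [9, Theorem 25].
- The same holds with an unbounded finite number of queries [9, Propositions 41 and 54].
- For every $n$, two queries with least counterexamples can learn a class that $n$ queries with arbitrary counterexamples cannot [9, Theorems 26 and 29].

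So arbitrary counterexamples can replace least ones, but at a cost that no natural number expresses. In the related model where conjectures are tested and only negative answers are counted, the cost is exactly $2n-1$ [9, Theorems 32 and 33].

We determine the exact cost for queries. To measure it we use ordinal counters, which Freivalds and Smith [6] introduced for mind changes (see [1] for language learning). The learner must lower an ordinal whenever it asks a query. With bound $\omega$, for example, it must say at its first query how many more it may need. With bound $\omega+1$ it may wait until its second query. Our results are as follows, where those on superset queries exclude $\mathbf{Bc}^*$.

- The separations in [9, Theorems 26 and 29] extend from finite bounds to $\omega$, and they fail at $\omega+1$.
- From three queries on, the query types differ. The cost of $n$ queries is $\omega\cdot(n-1)+1$ for subset and superset queries, and $\omega^{n-1}+1$ for equivalence queries.
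- The collapse at one query next occurs at $\omega^\omega$ for subset and superset queries, and at $\varepsilon_0$ for equivalence queries. We find all recursive ordinals at which it occurs.

The difference between the types has a simple source. Given one counterexample, subset or superset queries can search below it for the least. Equivalence queries cannot, because the teacher may keep returning large numbers. The learner must guess the least counterexample from the data, and each corrected guess invalidates its later queries. We prove that this repeated work is unavoidable.

Least counterexamples have also been studied without a listing of the target, by Ibarra and Jiang [8] for automata and by Braverman et al. [4] for finite classes and more general teachers. Those results concern finite query counts. We know of no earlier determination of the ordinal costs considered here.

The paper is organized as follows. Section 2 fixes notation. Section 3 defines ordinal bounds and states the main result (Theorem 6). Section 4 gives the simulations.

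Section 5 shows that they are optimal. For subset and equivalence queries a single indexed family serves at each ordinal, even against noncomputable learners. The idea of forcing queries while shrinking a range of candidates comes from [9, Theorems 26 and 29]. We add a way of nesting this argument to transfinite depth, and an argument that forces repeated work for equivalence queries.

Section 6 adapts two constructions of [9] to show that no ordinal bound compensates for having no counterexamples.

## 2. Notation and preliminaries

We follow [9,10]. Thus $N$ is the set of natural numbers, $W_e$ is the r.e. set with grammar $e$, $K=\{e\mid e\in W_e\}$, and $\mathrm{CYL}_i=\{\langle i,x\rangle\mid x\in N\}$. Intervals are subsets of $N$, and $\Delta$ denotes symmetric difference. We put
$$E_t=\{z\ge t\mid z\text{ is even}\},\qquad H_y=\{y,2y,3y,\dots\}.$$
The ordinal product $\gamma\cdot\delta$ is the order type of $\delta$ copies of $\gamma$.

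A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numerical entries, $\mathrm{content}(T)$, is $L$. Its prefix of length $t$ is $T[t]$.

Let $a\in N\cup\{*\}$. A sequence of conjectures meets $\mathbf{Bc}^a$ for $L$ if almost all of them generate $L$ with at most $a$ errors, where $*$ means finitely many. It meets $\mathbf{Ex}^a$ if it also converges. These are the *criteria* of this paper, and we omit the superscript $0$.

We use two known facts. Their locking sequence proofs do not require the learner to be computable.

**Proposition 1** ([7]; see [9, Proposition 11])**.** *Let $A$ be infinite and let $P\subseteq A$ be finite. No learner without queries $\mathbf{Bc}^*$-identifies $A$ and all finite sets $L$ with $P\subseteq L\subseteq A$.*

**Proposition 2** ([9, Proposition 12])**.** *Let $R_0,R_1,\dots$ be pairwise disjoint infinite subsets of $A$. No learner without queries $\mathbf{Bc}^*$-identifies $A$ and all the sets $A-R_i$.*

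## 3. Learning with an ordinal number of queries

A query learner is an algorithm that reads a text for $L$. After each item it may ask one query, and it then outputs a conjecture. A query names a grammar for a set $Q$. Its counterexamples are the elements of $Q-L$ for a subset query, of $L-Q$ for a superset query, and of $Q\Delta L$ for an equivalence query.

The answer is "yes" if there is no counterexample. Otherwise it is "no", accompanied by an arbitrary counterexample, by the least one, or by nothing, according to the model. The learner $\mathbf I$-*identifies* $L$ if it meets the criterion $\mathbf I$ on every text for $L$, under every sequence of correct answers. As usual, we assume that learners are defined on all inputs, including false answers.

**Definition 3.** Let $\alpha$ be a recursive ordinal. A learner has *budget* $\alpha$ if there is a recursive well-ordering of type $\alpha$ with the following property. The learner attaches an element of the ordering, the *counter*, to each query, and the counters strictly decrease along every run, whatever the text and answers.

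$\mathbf{SubQ}^\alpha\mathbf I$ consists of the classes $\mathbf I$-identified by a learner with budget $\alpha$ that uses subset queries with arbitrary counterexamples. We define $\mathbf{SupQ}^\alpha\mathbf I$ and $\mathbf{EquQ}^\alpha\mathbf I$ likewise. The prefix $\mathbf L$ indicates least counterexamples, and $\mathbf{Res}$ indicates none.

For finite $\alpha$ these are the notions of [9]. Requiring a decrease on every run costs nothing, since a learner can stop asking when its counter would fail to decrease. Raising the budget preserves learnability, since the ordering can be extended at the top. Each learner chooses its own ordering, so our results do not depend on a system of notations. We identify the elements of an ordering with the corresponding ordinals.

**Definition 4.** Define ordinal functions $f$ and $g$, continuous at limits, by
$$f(0)=0,\qquad f(1)=1,\qquad f(\gamma+1)=f(\gamma)+\omega+1\quad(\gamma\ge1),$$
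$$g(0)=0,\qquad g(\gamma+1)=g(\gamma)\cdot\omega+1\quad(\gamma\ge0).$$

Both are strictly increasing. Induction on $\delta$ gives their closed forms.

**Proposition 5.** *If $\delta$ is a successor, then $f(1+\delta)=\omega\cdot\delta+1$ and $g(1+\delta)=\omega^\delta+1$. If $\delta$ is a nonzero limit, then $f(\delta)=\omega\cdot\delta$ and $g(\delta)=\omega^\delta$.*

| $\alpha$ | $1$ | $2$ | finite $n\ge2$ | $\omega$ | $\omega+1$ |
|---|---|---|---|---|---|
| $f(\alpha)$ | $1$ | $\omega+1$ | $\omega\cdot(n-1)+1$ | $\omega^2$ | $\omega^2+\omega+1$ |
| $g(\alpha)$ | $1$ | $\omega+1$ | $\omega^{n-1}+1$ | $\omega^\omega$ | $\omega^{\omega+1}+1$ |

The following is our main result. It is proved in Sections 4 and 5.

**Theorem 6.** *Let $\alpha,\beta$ be recursive ordinals and let $\mathbf I$ be a criterion.*

*(a) $\mathbf{LSubQ}^\alpha\mathbf I\subseteq\mathbf{SubQ}^\beta\mathbf I$ if and only if $\beta\ge f(\alpha)$.*

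*(b) $\mathbf{LEquQ}^\alpha\mathbf I\subseteq\mathbf{EquQ}^\beta\mathbf I$ if and only if $\beta\ge g(\alpha)$.*

*(c) If $\mathbf I\ne\mathbf{Bc}^*$, then $\mathbf{LSupQ}^\alpha\mathbf I\subseteq\mathbf{SupQ}^\beta\mathbf I$ if and only if $\beta\ge f(\alpha)$.*

The exception in (c) is necessary, because finitely many superset queries do not help a $\mathbf{Bc}^*$-learner [9, Theorem 57].

**Corollary 7.** *Let $\alpha\ge2$ be a recursive ordinal and let $\mathbf I$ be a criterion.*

*(a) $\mathbf{LSubQ}^\alpha\mathbf I=\mathbf{SubQ}^\alpha\mathbf I$ if and only if $\alpha=\omega^\omega\cdot\delta$ for some $\delta$. The same holds for superset queries when $\mathbf I\neq\mathbf{Bc}^*$.*

*(b) $\mathbf{LEquQ}^\alpha\mathbf I=\mathbf{EquQ}^\alpha\mathbf I$ if and only if $\omega^\alpha=\alpha$.*

**Proof.** By Theorem 6, equality holds exactly at the fixed points of $f$, respectively $g$. By Proposition 5, no successor $\alpha\ge2$ is a fixed point. At limits the conditions are $\omega\cdot\alpha=\alpha$ and $\omega^\alpha=\alpha$. The first says that all exponents in the Cantor normal form of $\alpha$ are infinite. □

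## 4. Simulating least counterexamples

For subset and superset queries the simulation is a search. Its treatment of a query with counter $0$ is that of [9, Theorem 25]. We write $Q_t$ for the part of $Q$ enumerated in $t$ steps by the given grammar, and $C_t$ for $\mathrm{content}(T[t])$.

**Theorem 8.** *For every recursive ordinal $\alpha$ and criterion $\mathbf I$,*
$$\mathbf{LSubQ}^\alpha\mathbf I\subseteq\mathbf{SubQ}^{f(\alpha)}\mathbf I\quad\text{and}\quad\mathbf{LSupQ}^\alpha\mathbf I\subseteq\mathbf{SupQ}^{f(\alpha)}\mathbf I.$$

**Proof.** We may assume $\alpha\ge1$. As counters we use $(0,\omega)$ and the pairs $(\gamma,k)$ with $0<\gamma<\alpha$ and $k\le\omega$. Their lexicographic order is recursive and has type $f(\alpha)$.

Let $\mathbf M$ be the given learner. When $\mathbf M$ asks about $Q$ with counter $\gamma$, the simulator asks about $Q$ with counter $(\gamma,\omega)$. It passes on a positive answer. Suppose instead that it receives a counterexample $x$.

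If $\gamma>0$, it suspends $\mathbf M$ and asks one query for each $y=0,\dots,x$, with counter $(\gamma,x-y)$. The queried set is $Q\cap[0,y]$ in the subset case and $Q\cup(y,\infty)$ in the superset case. The first $y$ with a negative answer is the least counterexample for $Q$, and $\mathbf M$ resumes with this value.

If $\gamma=0$, then $\mathbf M$ will ask nothing more, whichever counterexample it gets. At each later time $t$, the simulator reruns $\mathbf M$ with the counterexample $\min(\{x\}\cup(Q_t-C_t))$, respectively $\min(\{x\}\cup(C_t-Q_t))$. This value converges to the least counterexample.

The counters decrease. From some point on, the simulator's conjectures are those of the correct run of $\mathbf M$, up to a fixed delay. □

For equivalence queries the simulator approximates all the least counterexamples, and restarts whenever an approximation changes.

**Theorem 9.** *For every recursive ordinal $\alpha$ and criterion $\mathbf I$, $\mathbf{LEquQ}^\alpha\mathbf I\subseteq\mathbf{EquQ}^{g(\alpha)}\mathbf I$.*

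**Proof.** The counters are the sequences
$$((\gamma_1,k_1),\dots,(\gamma_r,k_r),(\gamma,\omega)),\qquad r\ge0,\quad \alpha>\gamma_1>\dots>\gamma_r>\gamma,\quad k_i\in N,$$
ordered lexicographically. By induction, those whose first ordinal is below $\delta$ have order type $g(\delta)$. Indeed, those whose first ordinal equals $\delta$ form $\omega$ copies of that order followed by one point, and
$$g(\delta)+g(\delta)\cdot\omega+1=g(\delta+1).$$
So the counters form a recursive well-ordering of type $g(\alpha)$.

Let $\mathbf M$ be the given learner. The simulator keeps a list, initially empty, of triples $(Q^i,\gamma_i,x_i)$ for $1\le i\le r$. Each records a query of $\mathbf M$, its counter, and the counterexample received by the simulator. Put
$$y_i(t)=\min(\{x_i\}\cup(Q^i_t\,\Delta\, C_t)),$$
$$k_i(t)=\mathrm{card}([0,x_i]-Q^i_t)+\mathrm{card}([0,x_i]-C_t).$$
The number $k_i(t)$ never increases, and it decreases whenever $y_i(t)$ changes. At time $t$ the simulator does the following.

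1. If $y_i(t)\ne y_i(t-1)$ for some $i$, it takes the least such $i$ and deletes all entries after the $i$-th. Let $r$ be the resulting length of the list.
2. It runs $\mathbf M$ on $T[t]$, answering the first $r$ queries negatively with $y_1(t),\dots,y_r(t)$. If there is no further query, it outputs the conjecture of $\mathbf M$.
3. If $\mathbf M$ asks a further query, about $Q$ with counter $\gamma$, the simulator asks about $Q$ with counter $((\gamma_1,k_1(t)),\dots,(\gamma_r,k_r(t)),(\gamma,\omega))$. After "yes" it conjectures the grammar for $Q$ forever. After a counterexample $x$ it appends $(Q,\gamma,x)$ to the list and outputs $0$.

The $i$-th query in step 2 is the recorded one, since the answers preceding it have not changed since it was recorded. In particular, the sequence in step 3 is a valid counter.

Compare two consecutive queries of the simulator. If no entry was deleted between them, then no $k_i$ has increased and the old final pair $(\gamma,\omega)$ has become $(\gamma,k)$ with $k$ finite. Otherwise, let $i$ be the length of the list after the last deletion. Then $k_i$ has decreased and no earlier $k_j$ has increased. In both cases the counter decreases.

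Hence there are finitely many queries. If one is answered "yes", the simulator succeeds. Otherwise the list stabilizes and each $y_i(t)$ converges to $\min(Q^i\Delta L)$. From then on, step 2 produces the correct run of $\mathbf M$. □

## 5. Optimality of the simulations

Fix a recursive well-ordering of type $\alpha\ge1$.

For a learner $\mathbf M$ with budget $\beta$, a *history* $h$ consists of a finite input sequence and answers to all queries asked on it. Let $c(h)$ be the last counter in $h$, or $\beta$ if there is none. A language *fits* $h$ if it contains the numbers in that sequence and makes all the answers correct.

A finite sequence $\tau$ *triggers a query after* $h$ if $\mathbf M$, continuing from $h$, asks its first new query at the end of $\tau$. Every answer to that query gives a history with a smaller value of $c$.

### 5.1. The diagonalizing classes

Intuitively, our languages contain instructions for learning them. Each instruction has a key and names a query, and the least counterexample to that query is the key of the next instruction. A language may also contain instructions under wrong keys. Only a learner that lacks the least counterexamples has to pay attention to these.

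Identify the odd numbers, by a recursive bijection, with the triples $(y,\gamma,e)$, where $y,e\in N$ and $\gamma<\alpha$. We call such a number $a$ an *instruction* with *key* $y$ and *level* $\gamma$, and put $A(a)=B_e\cup\{a\}$. There are two versions of the construction.

- In the *negative* version, $B_0,B_1,\dots$ is the canonical listing of the sets $F\cup E_t$ with $F$ finite and $t\in N$.
- In the *positive* version, $B_e=W_e$.

**Definition 10.** Every language *leads to* $(0,\alpha)$. Suppose that $L$ leads to $(y,\gamma)$ and contains exactly one instruction $a$ with key $y$. Suppose also that $a$ has level $\gamma'<\gamma$, that $L\ne A(a)$, and that $y'=\min(L\Delta A(a))$ exceeds $y$. Then $L$ also leads to $(y',\gamma')$, provided that $y'\notin L$ in the negative version and $y'\in L$ in the positive version.

The pairs to which $L$ leads form a finite sequence, the *trail* of $L$.

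**Definition 11.** The classes $\mathcal N_\alpha$ (negative version) and $\mathcal P_\alpha$ (positive version) consist of the languages $L$ leading to a pair $(y,\gamma)$ for which one of the following holds.

(i) $L$ contains exactly one instruction $a$ with key $y$, its level is below $\gamma$, and $L=A(a)$.

(ii) $L$ contains no instruction with key $y$. Moreover, $L$ is finite in the negative version, and $L$ is the union of $H_y$ and a finite set in the positive version.

Every member of $\mathcal N_\alpha$ has the form $F$ or $F\cup E_t$ with $F$ finite. From such a description one can compute the trail and decide membership in $\mathcal N_\alpha$. Thus $\mathcal N_\alpha$ is an indexed family.

**Proposition 12.** $\mathcal N_\alpha\in\mathbf{LSubQ}^\alpha\mathbf{Ex}\cap\mathbf{LEquQ}^\alpha\mathbf{Ex}$ *and* $\mathcal P_\alpha\in\mathbf{LSupQ}^\alpha\mathbf{Ex}$.

**Proof.** The learner holds a pair $(y,\gamma)$, initially $(0,\alpha)$, and waits until the data contain an instruction $a$ with key $y$ and level $\gamma'<\gamma$. Meanwhile it conjectures a canonical grammar for $C_t$ in the negative version. In the positive version it conjectures a grammar for $C_t\cup H_y$ determined by $y$ and $C_t-H_y$.

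On finding $a$, it asks about $A(a)$ with counter $\gamma'$. After "yes" it keeps one grammar for $A(a)$ forever. After a least counterexample $y'$ it moves to $(y',\gamma')$.

On a language in the class, this learner follows the trail. At the last pair it succeeds by (i) or (ii). □

A finite set $P$ is *ready for* $(y,\gamma)$ if it leads to $(y,\gamma)$ and contains no instruction with key $y$.

**Lemma 13.** *Let $P$ be ready for $(y,\gamma)$ and let $L\supseteq P$. Suppose that all elements of $L-P$ exceed $y$, and that no instruction in $L-P$ shares its key with one in $P$. Then $L$ leads to $(y,\gamma)$.*

**Proof.** All keys on the trail of $P$ are at most $y$, and $L$ agrees with $P$ on $[0,y]$. Each instruction used on that trail remains the only one with its key. So every step of the trail is also a step for $L$. □

A number $b$ is *large for* some finite sets if it is at least as large as all their elements and all keys of their instructions. For $Y\subseteq N$, let
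$$U(b,Y)=\{z>b\mid z\text{ is even, or its key lies in }Y,\text{ or its key exceeds }b\}.$$
We write $U(b,y)$ for $U(b,\{y\})$. These sets shrink as $b$ grows.

### 5.2. Equivalence and subset queries

In this subsection we use the negative version. We suppose that $\mathbf M$ has budget $\beta$ and $\mathbf{Bc}^*$-identifies $\mathcal N_\alpha$, using subset or equivalence queries with arbitrary counterexamples. We never use the computability of $\mathbf M$ or of the sets it queries.

A *position* is a triple $(h,P,Z)$, where $P$ and $Z$ are disjoint finite sets and every $L$ with $P\subseteq L\subseteq N-Z$ fits $h$. The first lemma lets us force a query by adding an instruction.

**Lemma 14.** *Let $(h,P,Z)$ be a position with $P$ ready for $(y,\gamma)$. Let $\gamma'<\gamma$, and let $b$ be large for $P,Z,\{y\}$. There are $t>b$ and an instruction $a>b$, with key $y$ and level $\gamma'$, such that $A=A(a)=P\cup\{a\}\cup E_t$ has the following properties.*

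*(a) Every finite $L$ with $P\cup\{a\}\subseteq L\subseteq A$ is ready for $(\min(A-L),\gamma')$.*

*(b) Some $\tau$ with $\mathrm{content}(\tau)\subseteq A$ triggers a query after $h$.*

**Proof.** For each $t>b$, consider an instruction $(y,\gamma',e)$ with $B_e=P\cup E_t$. There are infinitely many of these, so one of them, $a$, exceeds $b$. Note that $A\cap Z=\emptyset$. Every $L$ between $P\cup\{a\}$ and $A$ therefore fits $h$, and it leads to $(y,\gamma)$ by Lemma 13.

If such an $L$ is finite, then $\min(A-L)>b$, while all its instructions have keys at most $b$. This proves (a). These finite sets belong to $\mathcal N_\alpha$ by (ii), and $A$ belongs to it by (i). If (b) failed, then $\mathbf M$ continued from $h$ would identify all of them without queries, contrary to Proposition 1. □

We next arrange for several keys to remain possible. A finite set $Y$ of even numbers, disjoint from $P$, is *open for* $(P,\gamma)$ if, for every $z\in Y$, the set $P\cup\{z'\in Y\mid z'<z\}$ is ready for $(z,\gamma)$.

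In the situation of Lemma 14, call a nonempty finite set $Y\subseteq E_t$ *suitable* if its elements exceed $a$ and all numbers in $\tau$. Put $P_Y=(A\cap[0,\max Y])-Y$.

**Lemma 15.** *(a) If $Y$ is suitable, then $P\cup\{a\}\cup\mathrm{content}(\tau)\subseteq P_Y$, and $Y$ is open for $(P_Y,\gamma')$.*

*(b) Let $Y$ be open for $(P,\gamma)$, let $z=\min Y$, and let $b$ be large for $P,Y$. If $P'$ is finite and $P\subseteq P'\subseteq P\cup U(b,z)$, then $Y-\{z\}$ is open for $(P'\cup\{z\},\gamma)$.*

**Proof.** Part (a) follows from Lemma 14(a). In (b), all elements of $P'-P$ exceed $\max Y$. Their keys, if any, equal $z$ or exceed $b$. Such a key is neither the key of an instruction in $P$ nor a member of $Y-\{z\}$. Now apply Lemma 13 to each of the ready sets. □

We can now force an equivalence learner to repeat its work. Intuitively, each open key is made to look correct until the learner has paid the full cost of the lower level. Then that key is put into the language, and the next one takes its place.

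**Theorem 16.** *If $\beta<g(\alpha)$, then $\mathcal N_\alpha\notin\mathbf{EquQ}^\beta\mathbf{Bc}^*$.*

**Proof.** Suppose that $\mathbf M$ uses equivalence queries.

**Claim 17.** *Let $(h,P,Z)$ be a position with $P$ ready for $(y,\gamma)$, and let $b$ be large for $P,Z,\{y\}$. Let $\delta$ be an ordinal with $c(h)<\delta+g(\gamma)$. Then there is a position $(h',P',Z')$ with*
$$c(h')<\delta,\qquad P\subseteq P'\subseteq P\cup U(b,y),\qquad Z\subseteq Z'\subseteq Z\cup(b,\infty).$$

*Proof of the claim.* We use induction on $\gamma$, for all $\delta$ at once. If $c(h)<\delta$, the given position will do. This covers $\gamma=0$.

Otherwise, since $g(\gamma)=\sup_{\gamma'<\gamma}g(\gamma'+1)$, there is $\gamma'<\gamma$ with $c(h)\le\delta+g(\gamma')\cdot\omega$. Apply Lemma 14 with this $\gamma'$, and let $Q$ be the set queried at the end of $\tau$. The new counter is below $\delta+g(\gamma')\cdot\omega$, so it is below $\delta+g(\gamma')\cdot k$ for some finite $k\ge1$.

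Choose a suitable $Y$ with $k$ elements and an even $x>\max Y$. Answer "no" with counterexample $x$, obtaining $h_0$. Put
$$(P_0,Z_0)=\begin{cases}(P_Y,\ Z\cup\{x\})&\text{if }x\in Q,\\ (P_Y\cup\{x\},\ Z)&\text{if }x\notin Q.\end{cases}$$

Let $Y_j$ consist of the $k-j$ largest elements of $Y$. For $j=0,\dots,k$ we construct positions $(h_j,P_j,Z_j)$ such that

- $Y_j$ is open for $(P_j,\gamma')$ and disjoint from $Z_j$;
- $c(h_j)<\delta+g(\gamma')\cdot(k-j)$.

For $j=0$ this holds by Lemmas 15(a) and 13.

Given the $j$-th position, with $j<k$, let $z=\min Y_j$. Then $P_j$ is ready for $(z,\gamma')$. Choose $b_j$ large for $P_j,Z_j,Y$. Apply the induction hypothesis with this bound and the ordinal $\delta+g(\gamma')\cdot(k-j-1)$, obtaining $(h_{j+1},P^*,Z_{j+1})$. Put $P_{j+1}=P^*\cup\{z\}$.

The new elements of $Z_{j+1}$ exceed $b_j$, so $Z_{j+1}$ is disjoint from $Y_j$. Hence we again have a position. By Lemma 15(b), $Y_{j+1}$ is open for $(P_{j+1},\gamma')$.

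The last position has $c(h_k)<\delta$. Every number added to $Z$ exceeds $b$. Every number added to $P$ is $a$, an even number above $b$, or a member of some $U(b_j,z)$ with $b_j\ge z>b$. All of these lie in $U(b,y)$. This proves the claim.

Apply the claim to the empty history, with $P=Z=\emptyset$, $(y,\gamma)=(0,\alpha)$ and $\delta=0$. If $\beta<g(\alpha)$, it gives a counter below $0$, a contradiction. □

A subset learner can test the open keys directly. We can still make it spend any prescribed finite number of queries at each level.

**Theorem 18.** *If $\beta<f(\alpha)$, then $\mathcal N_\alpha\notin\mathbf{SubQ}^\beta\mathbf{Bc}^*$.*

**Proof.** Suppose that $\mathbf M$ uses subset queries. We show by induction on $\gamma$ that $c(h)\ge f(\gamma)$ whenever $(h,P,Z)$ is a position with $P$ ready for some $(y,\gamma)$. The empty position then gives $\beta\ge f(\alpha)$.

Suppose that $c(h)<f(\gamma)$. Choose $\gamma'<\gamma$ with $c(h)<f(\gamma'+1)$. Lemma 14 gives $A$, $\tau$ and a queried set $Q$. Since a query is asked, $c(h)\ge1$, and so $\gamma'\ge1$. Thus $c(h)\le f(\gamma')+\omega$, and the new counter is below $f(\gamma')+k$ for some finite $k$.

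*Opening the keys.* We choose a suitable $Y$ with $2^{k+1}-1$ elements and answer as follows.

1. If $Q\not\subseteq A$, take any such $Y$. Return a counterexample $x\in Q-A$ and add it to $Z$.
2. If $Q$ is a finite subset of $A$, take $Y$ above all elements of $Q$. Then $Q\subseteq P_Y$. Answer "yes".
3. If $Q$ is an infinite subset of $A$, take any such $Y$. Return a counterexample $x\in Q$ with $x>\max Y$ and add it to $Z$.

Replace $P$ by $P_Y$. We now have a position for which $Y$ is open for $(P,\gamma')$ and disjoint from $Z$.

*Halving.* Suppose that we have such a position and that $Y$ has $2m+1$ elements, where $m\ge1$. Let $z=\min Y$. Let $Y'$ be the next $m$ elements of $Y$, and let $Y''$ be the last $m$.

Apply Lemma 14 to the pair $(z,\gamma')$, with new level $0$ and a bound large for $P,Z,Y$. This gives an instruction $a'$, a sequence $\tau'$ and a queried set $Q'$. Put $P^*=P\cup\{z,a'\}\cup\mathrm{content}(\tau')$. This set is disjoint from $Z$, and $Y'\cup Y''$ is open for $(P^*,\gamma')$ by Lemma 15(b).

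- If $Q'\subseteq P^*\cup Y'$, answer "yes" and replace $(P,Z,Y)$ by $(P^*\cup Y',Z,Y'')$.
- Otherwise return some $x\in Q'-(P^*\cup Y')$ and replace $(P,Z,Y)$ by $(P^*,Z\cup\{x\},Y')$.

In both cases we have a position of the same kind, with $m$ open keys and a smaller counter.

After $k$ halvings, one key $z$ remains. The set $P$ is ready for $(z,\gamma')$ and the counter is below $f(\gamma')$. This contradicts the induction hypothesis. □

### 5.3. Superset queries

For superset queries we force the learner to ask by a computability argument. The next lemma is a version of the diagonalizations in [3] and [9, Lemma 20] that stops when it finds a query.

Let $\mathbf I$ be $\mathbf{Ex}^*$ or $\mathbf{Bc}^n$ with $n\in N$. Say that $\mathbf M$ *misses $L$ after $h$* if, when continued from $h$ by some text for $L$, it asks no query and fails to meet $\mathbf I$ for $L$. If $L$ also fits $h$, then $\mathbf M$ does not $\mathbf I$-identify $L$.

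**Lemma 19.** *Let $\mathbf M$ be a computable learner, $h$ a history, $P$ a finite set and $b\in N$. Let $G$ be a recursive set containing almost all multiples of $4$, and let $e\mapsto a_e$ be recursive and injective. There is $e$ with $a_e>b$ and*
$$P\cup\{a_e\}\subseteq W_e\subseteq P\cup\{a_e\}\cup G$$
*for which one of the following holds.*

*(1) $W_e$ is finite, and some sequence with content in $W_e$ triggers a query after $h$.*

*(2) $\mathbf M$ misses $W_e$ after $h$.*

*(3) $W_e$ is finite, and $\mathbf M$ misses $W_e\cup H_y$ after $h$ for arbitrarily large multiples $y$ of $4$.*

**Proof.** The recursion theorem [10] gives infinitely many $e$ for which $W_e$ is enumerated as below. Choose one with $a_e>b$. Let $\tau_0$ list $P\cup\{a_e\}$, enumerate this set, and put $Z=\emptyset$.

At stage $s$, search for a proper extension $\tau$ of $\tau_s$, with content in $(P\cup\{a_e\}\cup G)-Z$, on which $\mathbf M$ continued from $h$ does one of the following.

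- It asks a query.
- It asks no query, $\mathbf I=\mathbf{Ex}^*$, and its conjectures at the ends of $\tau_s$ and $\tau$ differ.
- It asks no query, $\mathbf I=\mathbf{Bc}^n$, and its last conjecture enumerates $n+1$ numbers outside $\mathrm{content}(\tau)$.

When such a $\tau$ is found, enumerate its content. In the first case, stop, and (1) holds. In the other cases put $\tau_{s+1}=\tau$, and in the third case also add the $n+1$ numbers to $Z$.

If there are infinitely many stages, their sequences form a text for $W_e$, and $W_e$ avoids $Z$. On this text $\mathbf M$ changes its mind infinitely often, or infinitely often makes more than $n$ errors. So (2) holds.

Suppose that stage $s$ never ends. Then $W_e=\mathrm{content}(\tau_s)$, and $H_y\subseteq G-Z$ for every sufficiently large multiple $y$ of $4$. Consider texts for the sets $W_e\cup H_y$ that extend $\tau_s$. No query is asked on them.

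For $\mathbf{Bc}^n$, all later conjectures generate finite sets, so $\mathbf M$ misses each of these languages. For $\mathbf{Ex}^*$, the conjecture never changes. It cannot generate a finite variant of both $W_e\cup H_y$ and $W_e\cup H_{2y}$. In either case (3) holds. □

**Theorem 20.** *If $\beta<f(\alpha)$ and $\mathbf I\ne\mathbf{Bc}^*$, then $\mathcal P_\alpha\notin\mathbf{SupQ}^\beta\mathbf I$.*

**Proof.** It suffices to consider $\mathbf{Ex}^*$ and $\mathbf{Bc}^n$. Suppose that $\mathbf M$ identifies $\mathcal P_\alpha$ with budget $\beta$. We use the positive version.

In this proof, a *position of level $\gamma$* is a tuple $(h,P,Y,b)$ with the following properties.

- $P$ is finite, $Y$ is a nonempty finite set of even numbers, and $b$ is large for $P,Y$.
- $P\cup\{z\}$ is ready for $(z,\gamma)$ for every $z\in Y$.
- Every $L$ with $P\subseteq L\subseteq P\cup Y\cup U(b,Y)$ fits $h$.

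**Claim 21.** *Given such a position, $y\in Y$ and $\gamma'<\gamma$, there is an instruction $a>b$ with key $y$ and level $\gamma'$ such that $A(a)$ is finite,*
$$P\cup\{y,a\}\subseteq A(a)\subseteq P\cup\{y,a\}\cup U(b,\emptyset),$$
*and some sequence with content in $A(a)$ triggers a query after $h$.*

*Proof of the claim.* Apply Lemma 19 to the finite set $P\cup\{y\}$, with $G=U(b,\emptyset)$ and $a_e=(y,\gamma',e)$. Put $a=a_e$, so that $A(a)=W_e$. Every language between the two displayed bounds fits $h$, leads to $(y,\gamma)$ by Lemma 13, and has $a$ as its only instruction with key $y$.

Thus $W_e\in\mathcal P_\alpha$ by (i), which excludes outcome (2). If $W_e$ is finite and $y'$ is a sufficiently large multiple of $4$, then $W_e\cup H_{y'}$ lies between those bounds, leads to $(y',\gamma')$, and belongs to $\mathcal P_\alpha$ by (ii). This excludes (3). Outcome (1) proves the claim.

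We show by induction on $\gamma$ that every position of level $\gamma$ has $c(h)\ge f(\gamma)$. The empty history with $P=\emptyset$, $Y=\{0\}$ and $b=0$ then gives $\beta\ge f(\alpha)$.

Suppose that $c(h)<f(\gamma)$. Choose $\gamma'<\gamma$ with $c(h)<f(\gamma'+1)$, and apply Claim 21 with any $y\in Y$. Let $A=A(a)$ and let $Q$ be the queried set. As in Theorem 18, $\gamma'\ge1$ and the new counter is below $f(\gamma')+k$ for some finite $k$. Put $r=2^{k+1}-1$.

*Opening the keys.* Choose $b_1\ge b$ large for $A$, and put $U=U(b_1,\emptyset)$. Every $L$ between $A$ and $A\cup U$ fits $h$. If $L\neq A$, it also leads to $(\min(L-A),\gamma')$. There are three cases.

1. If $A\not\subseteq Q$, return a counterexample from $A-Q$.
2. If $A\subseteq Q$ and $U-Q$ is finite, increase $b_1$ until $U\subseteq Q$, and answer "yes".
3. Otherwise $U-Q$ is infinite. Choose $r+1$ even numbers above $b_1$, and return a counterexample $x\in U-Q$ above all of them.

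In cases 1 and 2, put $P_0=A$ and let $Y_0$ be any $r$ even numbers above $b_1$. In case 3, put $P_0=A\cup\{x\}$ and let $Y_0$ consist of $r$ of the chosen numbers, avoiding the key of $x$ if $x$ is an instruction.

Choose $b_2$ large for $P_0,Y_0$. Since $P_0\cup Y_0\cup U(b_2,Y_0)\subseteq A\cup U$, the new history together with $P_0,Y_0,b_2$ is a position of level $\gamma'$.

*Halving.* Let $(h,P,Y,b)$ now be any position of level $\gamma'$ in which $Y$ has $2m+1$ elements, where $m\ge1$. Let $Y'$ be the first $m$ elements, $Y''$ the next $m$, and $z=\max Y$.

Apply Claim 21 with key $z$ and new level $0$. Let $P^*$ be the resulting finite set and $Q'$ the queried set, and choose $b^*\ge b$ large for $P^*$. By Lemma 13, $P^*\cup\{w\}$ is ready for $(w,\gamma')$ for every $w\in Y'\cup Y''$. Put
$$V=P^*\cup Y''\cup U(b^*,Y'').$$

- If $V\subseteq Q'$, answer "yes" and continue with $P^*,Y'',b^*$.
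- Otherwise return some $x\in V-Q'$. Continue with $P^*\cup\{x\}$, $Y'$ and a bound at least $b^*$ that is large for these sets.

In the second case, either $x\in P^*$ or $x>\max Y'$. If $x$ is a new instruction, its key lies in $Y''$ or exceeds $b^*$. So Lemma 13 preserves readiness for every $w\in Y'$.

In both cases, all languages allowed by the new tuple lie between $P$ and $P\cup Y\cup U(b,Y)$. They contain the new data and make the new answer correct. Hence we have a position of level $\gamma'$ with $m$ keys and a smaller counter.

After $k$ halvings the counter is below $f(\gamma')$, contrary to the induction hypothesis. □

**Proof of Theorem 6.** The case $\alpha=0$ is trivial. For $\alpha\ge1$, Theorems 8 and 9 give the inclusions. Proposition 12 and Theorems 16, 18 and 20 give the non-inclusions, since $\mathbf{Ex}$ implies every criterion and every criterion implies $\mathbf{Bc}^*$. □

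## 6. Arbitrary counterexamples versus no counterexamples

Jain and Kinber also separated two queries with arbitrary counterexamples from $n$ queries without counterexamples [9, Theorems 36 and 37]. These separations extend to every budget.

For subset and equivalence queries, their class and their argument already suffice. We give the short proof to show where the budget enters.

**Theorem 22.** *There is a class in $\mathbf{SubQ}^2\mathbf{Ex}\cap\mathbf{EquQ}^2\mathbf{Ex}$ that lies outside $\mathbf{ResSubQ}^\beta\mathbf{Bc}^*\cup\mathbf{ResEquQ}^\beta\mathbf{Bc}^*$ for every recursive ordinal $\beta$.*

**Proof.** Take the languages $L_D=N-\bigcup_{i\in D}\mathrm{CYL}_i$ with $\mathrm{card}(D)\le2$. The positive part is [9, Theorem 36(a)].

Suppose that $\mathbf M$ identifies this class without counterexamples and has budget $\beta$. We maintain a history $h$ and an infinite set $S$, initially $N$, such that $L_D$ fits $h$ whenever $D\subseteq S$ has one or two elements.

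If some $\tau$ triggers a query about $Q$, remove from $S$ all $i$ for which $\mathrm{CYL}_i$ meets $\mathrm{content}(\tau)$. Then answer as follows.

- For an equivalence query, answer "no". If $Q$ is a member $L_D$ of the class, remove $D$ from $S$.
- For a subset query, let $S'=\{i\in S\mid Q\cap\mathrm{CYL}_i\ne\emptyset\}$. If $S'$ is infinite, answer "no" and keep $S'$. Otherwise answer "yes" and keep $S-S'$.

The counter decreases each time, so we reach a history after which no query can be triggered. Fix $i\in S$. From this history, $\mathbf M$ identifies $L_{\{i\}}$ and all $L_{\{i,j\}}$ with $j\in S$ without queries. This contradicts Proposition 2. □

For superset queries, the class in [9, Theorem 37] depends on the bound. We retain its use of $K$ and of the tree of possible answers, and change the class to remove that dependence.

**Theorem 23.** *There is a class in $\mathbf{SupQ}^2\mathbf{Ex}$ that lies outside $\mathbf{ResSupQ}^\beta\mathbf I$ for every recursive ordinal $\beta$ and every criterion $\mathbf I\ne\mathbf{Bc}^*$.*

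**Proof.** Put $m_j=4j+2$ and $a_{j,e}=2\langle j,e\rangle+1$. The set $A=N-\{m_j\mid j\notin K\}$ is r.e. Our class consists of the languages $L$ such that, for some $j$ and $e$,

- $L-A=\{m_j\}$, and $e$ is the only number with $a_{j,e}\in L$;
- either $L=W_e$, or $L\not\subseteq W_e$ and $L$ is the union of a finite set and $H_y$, where $y=\min(L-W_e)$.

A learner asks about $A$ and receives $m_j$. It waits for $a_{j,e}$ and asks about $W_e$. After "yes" it outputs $e$. After "no" it finds $y$, and hence $L$, in the limit. So the class is in $\mathbf{SupQ}^2\mathbf{Ex}$.

Suppose that $\mathbf M$ has budget $\beta$ and identifies the class without counterexamples. We may assume that $\mathbf I$ is $\mathbf{Ex}^*$ or $\mathbf{Bc}^n$.

There is a sequence $\sigma$ with content in $A$ such that, however the queries on $\sigma$ are answered, no continuation within $A$ triggers a query. Otherwise, repeated extension would give an infinite sequence on which the binary tree of possible answer strings is infinite. By König's lemma, some run would then have infinitely many queries, contrary to Definition 3.

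Let $S$ be the set of $j$ such that, for some way of answering on $\sigma$, a continuation within $A\cup\{m_j\}$ triggers a query. Then $S$ is r.e. and disjoint from $K$. Since $N-K$ is not r.e., infinitely many $j$ lie outside $K\cup S$.

Only finitely many sets $Q$ are queried on $\sigma$, over all ways of answering. For each one with $A\not\subseteq Q$, choose $x_Q\in A-Q$. Let $F$ consist of these numbers and $\mathrm{content}(\sigma)$. Choose $j\notin K\cup S$ such that $F$ contains no number of the form $a_{j,e}$, and put $P=F\cup\{m_j\}$.

Answer each query on $\sigma$ with "yes" exactly when $A\cup\{m_j\}\subseteq Q$. Every language between $P$ and $A\cup\{m_j\}$ fits the resulting history.

Apply Lemma 19 to this history and $P$, with $b=0$, $a_e=a_{j,e}$ and $G$ the set of multiples of $4$. Outcome (1) is impossible because $j\notin S$. Outcome (2), or outcome (3) with $y>\max W_e$, gives a member of the class that fits the history and is missed by $\mathbf M$. This is a contradiction. □

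## 7. Conclusion

We have determined the exact cost of replacing least counterexamples by arbitrary ones, for each query type and every recursive ordinal budget, apart from the degenerate case of superset queries under $\mathbf{Bc}^*$. Up to the adjustments in Proposition 5, the budget $\alpha$ becomes $\omega\cdot\alpha$ for subset and superset queries, and $\omega^\alpha$ for equivalence queries. Removing counterexamples altogether cannot be paid for by any budget, although it costs nothing when the number of queries is only required to be finite [9, Propositions 41 and 54].

We have not considered ordinal costs between different query types. Also, our witnesses are indexed families only for subset and equivalence queries. We leave open whether the cost $f(\alpha)$ for superset queries is attained by an indexed family under $\mathbf{Ex}$-learning.

## References

[1] A. Ambainis, S. Jain, A. Sharma, Ordinal mind change complexity of language identification, Theoretical Computer Science 220 (1999) 323–343.

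[2] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[3] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Information and Control 28 (1975) 125–155.

[4] M. Braverman, R. Livni, Y. Mansour, S. Moran, K. Nissim, Learning from equivalence queries, revisited, arXiv:2604.04535, 2026.

[5] J. Case, C. Lynes, Machine inductive inference and language identification, in: Proceedings of ICALP 1982, Lecture Notes in Computer Science, vol. 140, Springer, 1982, pp. 107–115.

[6] R. Freivalds, C.H. Smith, On the role of procrastination in machine learning, Information and Computation 107 (1993) 237–271.

[7] E.M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[8] O. Ibarra, T. Jiang, Learning regular languages from counterexamples, in: Proceedings of the Workshop on Computational Learning Theory, Morgan Kaufmann, 1988.

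[9] S. Jain, E. Kinber, Learning languages from positive data and a finite number of queries, Information and Computation 204 (2006) 123–175.

[10] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.
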